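# Fair Clustering with Multiple Colors and Given Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair clustering, every point has one of $\ell$ colors, and every cluster must contain all colors in equal numbers. With three or more colors, this is hard even when the centers are given. Böhm, Fazzone, Leonardi and Schwiegelshohn observed that the best radius of a fair assignment is hard to approximate below a factor of $3$. Their reduction to a single color attains the factor $3$, both for the radius and for the sum of distances.

We ask whether the typical point has to pay this factor, or only the worst one. We give an exactly fair $7/3$-approximation for the sum of distances, for any number of colors and in any metric. For the $p$-norm of the distances our ratio is $1+2(2/3)^{1/p}$, and a hardness result shows that the best possible ratio is $3-\Theta(1/p)$. For the radius, a third of the points can, in expectation, be served within the optimal radius while the rest stay within three times that radius. The analysis rests on a weighted form of the van der Waerden bound for permanents.

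## 1 Introduction

A clustering algorithm makes two decisions: where the centers are, and which point goes to which center. Without constraints the second decision is trivial. With the fairness constraint of Chierichetti et al. [9] it is a problem in its own right. It is also the only problem left when the centers are existing schools, clinics or offices.

Böhm et al. [7] studied fair clustering with $\ell$ equally represented colors. They cluster one color and let the others follow along min-cost perfect matchings. This turns an $\alpha$-approximation for unconstrained clustering into an $(\alpha+2)$-approximation for fair clustering. For given centers we have $\alpha=1$, so the same argument yields a factor of $3$. They also note that $3$ cannot be improved for the radius of an assignment to given centers [7, Proposition 1].

The radius, however, is decided by a single point. This suggests a question that, to our knowledge, has not been considered:

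> *When the centers are given and fairness must hold exactly, does an efficient algorithm have to lose a factor of 3 on almost all points?*

The obstacle is that all colors must agree on the size of every cluster. Sizes chosen for one color can be wrong for all the others, and moving one point to a nearby center forces another point of its color to leave.

### 1.1 Our Contribution

We answer the question in the negative.

**Theorem 1** (Informal, see Theorem 2). *For any number of colors and any metric, fair assignment to given centers has a randomized $7/3$-approximation for the $k$-median objective. For the $p$-norm of the distances, the ratio is $1+2(2/3)^{1/p}$.*

We are not aware of an earlier ratio bounded away from $3$ for general metrics and an unbounded number of colors. For the metric $k$-means objective, the ratio drops from $9$ to $6.94$. As $p\to\infty$, our ratio tends to the optimal value $3$.

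The algorithm solves the natural linear program, samples a center independently for each point of one color, and computes one matching per color. The work lies in showing that these matchings are cheap. We prove that every doubly stochastic matrix is the mean of a random permutation whose rows are nearly independent, in a sense that allows the rows to have very different weights (Theorem 3).

We then turn to the $k$-center objective. If radius $R$ is feasible, we find a fair assignment of radius $3R$ that keeps an expected third of the points within distance $R$. With radius $O(R/\varepsilon)$, the fraction becomes $1-1/e-\varepsilon$. Exceeding $1-1/e$ by a constant is NP-hard at any radius, which also gives a hardness factor of $1+2/e$ for the median objective.

We do not determine the optimal constant for fixed $p$. Nor do we improve the ratio $\alpha+2$ when the algorithm must also select a small set of centers.

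### 1.2 Related work

**Fair Clustering and Fair Assignment.** Bera et al. [5] and Bercea et al. [6] round the linear program that we use without increasing its cost, but violate fairness by an additive constant in each cluster. Cheng et al. [8] obtain a tight ratio for Euclidean fair $k$-means in fixed dimension, again with fractional assignments or additive violations. Exact fairness under more general constraints has been studied with parameterized running times [4] and with superconstant ratios [10, 17]. When centers may be opened at all input points, matching to the best color gives a factor of $2$ [3, 7]. That solution is not available for a prescribed set of centers.

**Worst and Typical Distances.** For unconstrained $k$-supplier, Harris et al. [14] keep every client within $3R$ while bounding its expected distance by $(1+2/e)R$. There, a client can use any open center without displacing another client. Our hardness proof adapts the gadget of Feige [11] for maximum coverage.

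**Permanents and Log-Concave Polynomials.** For equal weights, Theorem 3 is the entropy form of the bound $\operatorname{per}(B)\ge e^{-n}$ for doubly stochastic $B$. We follow the capacity method of Gurvits [12, 13]; see Anari et al. [2] for its connection to entropy. Our addition is a step that changes the weight from one row to the next. It uses a closure property from [1, 18]. The row-by-row coupling that turns an entropy bound into a transportation bound is due to Marton [15].

### 1.3 Preliminaries and Problem Definition

We are given points $A=A^{(1)}\uplus\dots\uplus A^{(\ell)}$ with $|A^{(j)}|=n$, a set of centers $C$, and a metric $d$ on $A\cup C$. An assignment $\sigma:A\to C$ is *fair* if each center receives equally many points of every color. A center may receive none.

For $1\le p<\infty$, the *cost* of $\sigma$ is $\sum_a d(a,\sigma(a))^p$. The *$p$-norm objective* is the $p$-th root of the cost. The *radius* of $\sigma$ is $\max_a d(a,\sigma(a))$.

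A *fractional fair assignment* is a nonnegative solution of
$$\sum_{c\in C}x_{ac}=1\quad(a\in A),\qquad \sum_{a\in A^{(j)}}x_{ac}=\nu_c\quad(c\in C,\ j\in[\ell]).$$
We write $x_a$ for the probability vector $(x_{ac})_{c\in C}$. The cost of color $j$ is
$$L_j=\sum_{a\in A^{(j)}}\sum_{c}x_{ac}\,d(a,c)^p.$$
The radius of $x$ is the largest $d(a,c)$ with $x_{ac}>0$. Linear programming finds a fractional fair assignment of minimum cost, also subject to any feasible bound on the radius.

For probability vectors, $\mathrm{KL}(X\|x)=\sum_i X_i\ln(X_i/x_i)$. For a set $S$ we write $z^S=\prod_{i\in S}z_i$.

## 2 Approximate Fair Assignment

Let $\rho_p=1+2(2/3)^{1/p}$. Our main result holds for each color separately.

**Theorem 2.** *Let $1\le p<\infty$, and let $x$ be a fractional fair assignment of radius $R$. Algorithm 1 returns a fair assignment of radius at most $3R$ in which every color $j$ has expected cost at most $\rho_p^{\,p}L_j$.*

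The algorithm shifts probability towards near centers before it samples. Put
$$\lambda=0.85,\qquad h(u)=\frac1{u\coth u-\lambda}\quad(u>0).$$
The function $h$ decreases continuously from $20/3$ to $0$. Given a probability vector $y$ on $C$ and a function $r:C\to\mathbb R_{\ge0}$, define a probability vector $\varphi$ and a weight $w\ge 0$ as follows.

- If $r(c)=0$ for some $c$ with $y_c>0$, let $\varphi$ be the point mass at $c$, and let $w=0$.
- Otherwise, let $w>0$ solve $\sum_{c:\,y_c>0} y_c\,h(r(c)/w)=1$. Set $\varphi_c=y_c\,h(r(c)/w)$ on the support of $y$, and $\varphi_c=0$ elsewhere.

We call $(\varphi,w)$ the *tilt* of $y$ by $r$.

> **Algorithm 1: Rounding a Fractional Fair Assignment**
>
> 1. Renumber the colors so that $L_1$ is smallest. Let $A^{(1)}=\{a_1,\dots,a_n\}$.
> 2. For each $t\in[n]$, compute the tilt $(\varphi_t,w_t)$ of $x_{a_t}$ by $r_t(c)=d(a_t,c)^p$.
> 3. Sample centers $f_t\sim\varphi_t$ independently.
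> 4. For each color $j$, compute a min-cost perfect matching between $A^{(j)}$ and the list $f_1,\dots,f_n$, using only pairs at distance at most $3R$. Assign each point to its partner.

The idea of the analysis is as follows. For a fixed color $j$, the fractional solution describes a random matching between $A^{(1)}$ and $A^{(j)}$ in which $a_t$ meets its partner at some center $g_t$. If $g_t=f_t$, the partner pays only what it pays in the fractional solution. Otherwise it makes a detour from $g_t$ through $a_t$ to $f_t$. So we want $g_t=f_t$ to happen often.

The $f_t$ are independent, whereas the $g_t$ are tied together by the matching. The first ingredient limits this dependence. For a matrix $B$, let $B_t$ denote its $t$-th row.

**Theorem 3.** *Let $B$ be an $n\times n$ doubly stochastic matrix and let $w_1\ge\dots\ge w_n\ge0$. There is a random permutation $\pi$ with $\Pr[\pi(t)=i]=B_{ti}$ for all $t,i$ such that*
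$$\sum_t w_t\,\mathbb E\,\mathrm{KL}(Y_t\|B_t)\le\sum_t w_t,$$
*where $Y_t$ is the conditional law of $\pi(t)$ given $\pi(1),\dots,\pi(t-1)$.*

The weights are needed because the points $a_t$ may lie at very different distances from their centers. The second ingredient converts divergence into detour cost.

**Lemma 1.** *Let $(\varphi,w)$ be the tilt of $y$ by $r$. Every random probability vector $X$ with $\mathbb E X=y$ satisfies*
$$\mathbb E\sum_c r(c)\,|X_c-\varphi_c|\le\frac43\sum_c r(c)\,y_c+w\bigl(\mathbb E\,\mathrm{KL}(X\|y)-1\bigr).$$

Both are proved in Section 3.

*Proof of Theorem 2.* All colors are matched to the same list, so the output is fair. Fix a color $A^{(j)}=\{b_1,\dots,b_n\}$. It suffices to construct, jointly with the $f_t$, a matching that is allowed in Step 4 and has the claimed expected cost.

Order the points $a_t$ so that $w_1\ge\dots\ge w_n$. Discard the centers with $\nu_c=0$ and set
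$$B_{ti}=\sum_c\frac{x_{a_tc}\,x_{b_ic}}{\nu_c}.$$
The constraints on $x$ make $B$ doubly stochastic. Take the law of $\pi$ from Theorem 3. For $t=1,\dots,n$, we generate a triple $(\pi(t),g_t,f_t)$ conditionally on all earlier triples:

- Draw $\pi(t)$ from $Y_t$.
- If $\pi(t)=i$, let $g_t=c$ with probability $x_{a_tc}x_{b_ic}/(\nu_cB_{ti})$. Let $X_t$ be the law of $g_t$ given the earlier triples.
- Draw $f_t$ given $g_t$ so that the pair is a maximal coupling of $X_t$ and $\varphi_t$. That is, both equal $c$ with probability $\min(X_{t,c},\varphi_{t,c})$.

Given any history, $f_t$ has law $\varphi_t$. Hence the $f_t$ are independent and distributed as in Step 3. We match $b_{\pi(t)}$ to $f_t$. Each step of the path $b_{\pi(t)},g_t,a_t,f_t$ has length at most $R$, so this matching is allowed.

The pair $(\pi(t),g_t)$ equals $(i,c)$ with probability $x_{a_tc}x_{b_ic}/\nu_c$. Summing over $i$ gives $\mathbb EX_t=x_{a_t}$. Summing over $t$ gives
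$$\mathbb E\sum_t d(b_{\pi(t)},g_t)^p=L_j.\tag{1}$$

Next we bound the detours. If $f_t\ne g_t$, then $d(g_t,f_t)^p\le2^{p-1}(r_t(g_t)+r_t(f_t))$. Since the coupling is maximal,
$$\mathbb E\,d(g_t,f_t)^p\le2^{p-1}\,\mathbb E\sum_c r_t(c)\,|X_{t,c}-\varphi_{t,c}|.$$
The rule that produces $g_t$ from $\pi(t)$ maps $Y_t$ to $X_t$ and $B_t$ to $x_{a_t}$. By the data processing inequality, $\mathrm{KL}(X_t\|x_{a_t})\le\mathrm{KL}(Y_t\|B_t)$. Lemma 1 and Theorem 3 now give
$$\mathbb E\sum_t d(g_t,f_t)^p\le2^{p-1}\Bigl(\frac43L_1+\sum_tw_t\bigl(\mathbb E\,\mathrm{KL}(Y_t\|B_t)-1\bigr)\Bigr)\le\frac23\,2^pL_1.\tag{2}$$
By Minkowski's inequality, (1), (2) and $L_1\le L_j$,
$$\Bigl(\mathbb E\sum_t d(b_{\pi(t)},f_t)^p\Bigr)^{1/p}\le L_j^{1/p}+2(2/3)^{1/p}L_1^{1/p}\le\rho_pL_j^{1/p}.\qquad\square$$

**Remark 1.** The permutation $\pi$ appears only in the analysis. Apart from the linear program, the algorithm needs $\ell$ matchings and one bisection for each $w_t$. We state expectations for exact sampling. Computing the $\varphi_t$ to polynomially many bits changes the ratio by an exponentially small amount. By Markov's inequality, the best of $O(\varepsilon^{-1}\log(1/\delta))$ runs has total cost at most $(1+\varepsilon)\rho_p^{\,p}\sum_jL_j$ with probability $1-\delta$.

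A fair assignment uses at most $n$ centers. The theorem therefore also covers the fair $n$-clustering problem of [7] when centers must come from a candidate set.

**Corollary 1.** *Fair assignment, and fair $n$-clustering with a prescribed set of candidate centers, have randomized polynomial time $\rho_p$-approximations for the $p$-norm objective. The integrality gap of the linear program for this objective is at most $\rho_p$. In particular, both bounds are $7/3$ for the median objective.*

## 3 Random Matchings with Nearly Independent Rows

### The Weighted Entropy Bound

We use *Lorentzian* polynomials, also known as homogeneous completely log-concave polynomials. They are homogeneous and have nonnegative coefficients. We need only the following properties.

**Fact 1** (Brändén and Huh [18]; for (c) see also Anari et al. [1]).

- *(a) The monomial $z_1\cdots z_n$ is Lorentzian.*
- *(b) If $P$ is Lorentzian and $v\in\mathbb R^n_{\ge0}$, then $\partial_vP=\sum_iv_i\,\partial P/\partial z_i$ is Lorentzian.*
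- *(c) If $P=\sum_SP_Sz^S$ is multiaffine and Lorentzian and $0<\theta\le1$, then $P^{[\theta]}=\sum_SP_S^\theta z^S$ is Lorentzian.*
- *(d) If $P\neq0$ is Lorentzian, then $\ln P$ is concave on $\mathbb R^n_{>0}$.*

For $\alpha\in\mathbb R_{\ge0}^n$ with $\sum_i\alpha_i=\deg P$, define
$$M_\alpha(z)=\prod_{i:\,\alpha_i>0}(z_i/\alpha_i)^{\alpha_i},\qquad K(P,\alpha)=\inf_{z>0}\frac{P(z)}{M_\alpha(z)}.$$
This is a normalization of Gurvits's capacity, and the next lemma is his argument applied to a directional derivative.

**Lemma 2.** *Let $P$ be Lorentzian of degree $1+\sum_i\alpha_i$. Let $\beta$ be a probability vector, let $\gamma\in\mathbb R^n$, and put $v_i=\beta_ie^{-\gamma_i}$. Then*
$$K(\partial_vP,\alpha)\ge e^{-1-\langle\beta,\gamma\rangle}K(P,\alpha+\beta).$$

*Proof.* We may assume that $K=K(P,\alpha+\beta)$ is positive. Fix $z>0$ and let $F(s)=P(z+sv)$. For $s>0$, the log-sum inequality in each coordinate gives $M_{\alpha+\beta}(z+sv)\ge M_\alpha(z)M_\beta(sv)$. Hence
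$$F(s)\ge K\,M_\alpha(z)\,s\,e^{-\langle\beta,\gamma\rangle}.\tag{3}$$
By Fact 1(d), $F(s)\le F(0)\exp(sF'(0)/F(0))$. Since $F$ is unbounded by (3), we have $F'(0)>0$. At $s=F(0)/F'(0)$ we obtain $F(s)/s\le eF'(0)=e\,\partial_vP(z)$. Together with (3), this proves the claim. $\square$

The second lemma lets us pass from a smaller weight to a larger one at no loss.

**Lemma 3.** *Let $P$ be multiaffine and Lorentzian of degree $\sum_i\alpha_i\geq 1$, and let $0<\theta\le1$. Then $K(P^{[\theta]},\alpha)\ge K(P,\alpha)^\theta$.*

*Proof.* Assume $K(P,\alpha)>0$. Then $\alpha_i=0$ for every variable that does not occur in $P$, and we delete these variables. Let $Q=P^{[\theta]}$ and fix $z>0$. Define a distribution on sets and its marginals by
$$\mu(S)=\frac{Q_Sz^S}{Q(z)},\qquad m_i=\sum_{S\ni i}\mu(S)>0.$$
Note that $\sum_im_i=\deg Q=\sum_i\alpha_i$.

By Fact 1(c) and (d), $\ln Q$ lies below its tangent plane at $z$. Thus, for all $s\in\mathbb R^n_{\ge0}$,
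$$Q(s_1z_1,\dots,s_nz_n)\le Q(z)\exp\Bigl(\sum_im_i(s_i-1)\Bigr).$$
Given a set $S$ of size $\deg Q$, take $s_i=1/m_i$ on $S$ and $s_i=0$ elsewhere. The exponent vanishes, and we obtain $\mu(S)\le m^S$.

Now put $u_i=(z_im_i^{\theta-1})^{1/\theta}$. Then
$$P(u)=Q(z)^{1/\theta}\sum_{S:\,\mu(S)>0}\mu(S)\Bigl(\frac{\mu(S)}{m^S}\Bigr)^{1/\theta-1}\le Q(z)^{1/\theta}.$$
Since $\alpha$ and $m$ have the same sum, $\sum_i\alpha_i\ln(\alpha_i/m_i)\ge0$. Therefore
$$M_\alpha(u)^\theta=M_\alpha(z)\prod_{i:\,\alpha_i>0}(\alpha_i/m_i)^{(1-\theta)\alpha_i}\ge M_\alpha(z).$$
It follows that $Q(z)/M_\alpha(z)\ge(P(u)/M_\alpha(u))^\theta\ge K(P,\alpha)^\theta$. $\square$

*Proof of Theorem 3.* Let $\mathcal D$ be the set of distributions on permutations $\pi$ with $B_{t,\pi(t)}>0$ for all $t$. For $\mu\in\mathcal D$, let $\bar\mu$ be its matrix of marginals and let $J(\mu)=\sum_tw_t\,\mathbb E\,\mathrm{KL}(Y_t\|B_t)$. Write $\mu_{\le t}$ for the law of the first $t$ values, and set $w_{n+1}=0$. The chain rule gives
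$$J(\mu)=\sum_t(w_t-w_{t+1})\,\mathrm{KL}(\mu_{\le t}\,\|\,B_1\otimes\dots\otimes B_t).$$
So $J$ is convex and continuous on the compact set $\mathcal D$. By adding a small constant to all weights and passing to a limit, we may assume $w_n>0$.

We first replace the condition on the marginals by a linear cost. We claim that for every $\gamma\in\mathbb R^{n\times n}$ there is a $\mu\in\mathcal D$ with
$$\langle\gamma,\bar\mu\rangle+J(\mu)\le\langle\gamma,B\rangle+\sum_tw_t.\tag{4}$$

Define $V_t(S)\in\mathbb R\cup\{+\infty\}$ for sets $S\subseteq[n]$ of size $t$ by $V_n([n])=0$ and
$$e^{-V_{t-1}(S)/w_t}=\sum_{i\notin S}B_{ti}\,e^{-(\gamma_{ti}+V_t(S\cup\{i\}))/w_t}.\tag{5}$$
For $t\in[n]$, consider the polynomials
$$Q_t=\sum_{|S|=t}e^{-V_t(S)/w_t}z^S,\qquad P_{t-1}=\sum_{|S|=t-1}e^{-V_{t-1}(S)/w_t}z^S.$$
We have $Q_n=z_1\cdots z_n$. Equation (5) says that $P_{t-1}=\partial_vQ_t$ for $v_i=B_{ti}e^{-\gamma_{ti}/w_t}$. For $t<n$ we have $Q_t=P_t^{[w_{t+1}/w_t]}$, and the exponent is at most $1$ because the weights are sorted. By Fact 1, all these polynomials are Lorentzian.

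Let $\alpha^{t}=B_1+\dots+B_t$. Then $\alpha^n$ is the all-ones vector, so $K(Q_n,\alpha^n)=1$. Lemmas 2 and 3 give
$$w_t\ln K(P_{t-1},\alpha^{t-1})\ge w_t\ln K(Q_t,\alpha^t)-w_t-\langle\gamma_t,B_t\rangle,$$
$$w_t\ln K(Q_t,\alpha^t)\ge w_{t+1}\ln K(P_t,\alpha^t)\qquad(t<n).$$
Finally, $w_1\ln K(P_0,0)=-V_0(\emptyset)$. Chaining the inequalities yields
$$V_0(\emptyset)\le\langle\gamma,B\rangle+\sum_tw_t.$$

Now generate $\pi$ row by row. If $S$ is the set of values used before row $t$, choose $i\notin S$ with probability
$$Y_{t,i}=B_{ti}\exp\bigl((V_{t-1}(S)-\gamma_{ti}-V_t(S\cup\{i\}))/w_t\bigr).$$
These probabilities sum to $1$ by (5), and only sets of finite value are reached. The chosen $i$ satisfies
$$\gamma_{ti}+w_t\ln(Y_{t,i}/B_{ti})=V_{t-1}(S)-V_t(S\cup\{i\}).$$
Summing over $t$ and taking expectations gives $\langle\gamma,\bar\mu\rangle+J(\mu)=V_0(\emptyset)$. This proves (4).

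It remains to restore the marginals. The set $\{(\bar\mu,y):\mu\in\mathcal D,\ y\ge J(\mu)\}$ is closed and convex. Suppose that it does not contain $(B,\sum_tw_t)$. By strict separation, there are $\gamma$ and $\kappa\ge0$ with
$$\langle\gamma,\bar\mu\rangle+\kappa J(\mu)>\langle\gamma,B\rangle+\kappa\sum_tw_t\qquad\text{for all }\mu\in\mathcal D.$$
For $\kappa=0$, this contradicts the Birkhoff–von Neumann theorem. For $\kappa>0$, it contradicts (4) applied to $\gamma/\kappa$. $\square$

### The Cost of a Single Row

*Proof of Lemma 1.* If $w=0$, the left side equals $\sum_cr(c)y_c$ and we are done. For $w>0$ we use the inequality
$$\cosh u-\lambda\frac{\sinh u}{u}\le e^{4u/3-1-\lambda}\qquad(u>0),\tag{6}$$
which we verify at the end.

Both $X$ and $\varphi$ vanish outside the support of $y$. Fix $c$ in this support and put
$$Z=X_c/y_c,\qquad u=r(c)/w,\qquad h=h(u),\qquad m=uh/\sinh u.$$
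By the definition of $h$, the left side of (6) is $1/m$. For either sign,
$$me^{\pm u}\mp uh=m\cosh u=1+\lambda h.$$
Apply the elementary inequality $sZ\le Z\ln Z-Z+e^s$ with $s=\ln m\pm u$. The two choices of sign together give
$$u\,|Z-h|\le Z\ln Z-Z(1+\ln m)+1+\lambda h.$$
Since $\mathbb EZ=1$, inequality (6) implies
$$\mathbb E\,u|Z-h|\le\mathbb E[Z\ln Z]-\ln m+\lambda h\le\mathbb E[Z\ln Z]+\tfrac43u-1+\lambda(h-1).$$
Multiply by $wy_c$ and sum over $c$. The last term sums to zero by the choice of $w$, and what remains is the claimed bound.

To verify (6), note that $e^{-1.85}>0.1572$, and expand
$$E(u)=0.1572\,e^{4u/3}-\cosh u+0.85\,\frac{\sinh u}{u}$$
as a power series. The coefficient of $u^k/k!$ is $0.1572\,(4/3)^k$ for odd $k$, and $0.1572\,(4/3)^k-1+0.85/(k+1)$ for even $k$. It is positive for all $k\ge5$. Rounding coefficients down,
$$\begin{aligned}10^4E(u)&\ge72+2096u-2186u^2+621u^3-139u^4+55u^5+2u^7\\&\ge(u-\tfrac74)^2\,(729u+95u^2+73u^3+7u^4+2u^5)+(72-137u+74u^2).\end{aligned}$$
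The second inequality also holds coefficient by coefficient. The last quadratic is positive because $137^2<4\cdot72\cdot74$. $\square$

## 4 Fair $k$-Center and Hardness of Approximation

We now return to the radius, and count the points that need not pay more than the optimum.

**Theorem 4.** *Suppose that a fractional fair assignment of radius $R$ exists. Each of the following can be computed in randomized polynomial time.*

1. *A fair assignment of radius at most $3R$ in which, in expectation, at least $n/3$ points of each color are within distance $R$ of their center.*
2. *For any integer $q\ge1$, a fair assignment of radius at most $(4q+3)R$ in which this expected number is at least $\frac{q}{q+1}(1-1/e)\,n$.*

*Proof.* In both cases we sample $f_t\sim x_{a_t}$ independently. For each color, we then compute a perfect matching to $f_1,\dots,f_n$ that respects the stated radius and has as many pairs at distance at most $R$ as possible. We show that good matchings exist.

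For the first part, use the coupling from the proof of Theorem 2 with $r_t\equiv1$. The tilt then leaves $x_{a_t}$ unchanged. Lemma 1 and Theorem 3 give
$$2\sum_t\Pr[f_t\ne g_t]=\sum_t\mathbb E\|X_t-x_{a_t}\|_1\le\frac{4n}{3}.$$
Whenever $f_t=g_t$, the point $b_{\pi(t)}$ is within distance $R$ of $f_t$.

For the second part, let each index $t$ independently propose to $b_i$ with probability $x_{b_if_t}/\nu_{f_t}$. The point $b_i$ receives a proposal with probability $1-\prod_t(1-B_{ti})\ge1-1/e$. Keeping one proposal per point gives a matching $M$ with distances at most $R$. Any permutation in the support of $B$ gives a perfect matching $M'$ with distances at most $3R$.

The union of $M$ and $M'$ consists of alternating cycles, including doubled edges, and of paths that begin and end with edges of $M'$. On the cycles, keep $M$. On each path, delete every $(q+1)$-th edge of $M$. In each resulting piece, keep the edges of $M$ and match the two ends to each other. These ends are at distance at most $qR+3(q+1)R$. $\square$

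The next result shows that the constant $1-1/e$ is optimal.

**Proposition 1.** *For every $\varepsilon>0$ there is an $\ell$ for which the following is NP-hard. Given an instance with $\ell$ colors in which all distances between points and centers are $1$ or $3$, distinguish between these cases:*

- *some fair assignment has radius $1$;*
- *every fair assignment sends at least a $(1/e-\varepsilon)$-fraction of the points to distance $3$.*

*Proof.* We reduce from Label Cover. An instance is a simple bipartite graph $(U,V,E)$ with left degree $\Delta$ and right degree $m$, together with maps $\psi_e:\Sigma_U\to\Sigma_V$ between two label sets. A labeling satisfies $e=uv$ if $\psi_e$ maps the label of $u$ to the label of $v$. For every $s>0$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $s$-fraction of the edges. This holds with degrees and label sets that depend only on $s$ [11, 16].

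*Construction.* Number the edges at each left vertex by $\mathbb Z_\Delta$, and those at each right vertex by $\mathbb Z_m$. Partition $U$ greedily into a constant number of classes so that vertices with a common neighbor lie in different classes. Call the pairs $(u,i)\in U\times\mathbb Z_\Delta$ *copies*. There are $n=|E|$ of them. The centers are the triples $(u,i,\sigma)$ with $\sigma\in\Sigma_U$.

A color is a pair $(\xi,\eta)$, where $\xi:U\to\mathbb Z_\Delta$ is constant on each class and $\eta:\Sigma_V\to\mathbb Z_m$ is arbitrary. Its $n$ points are indexed by $V\times\mathbb Z_m$. The map $\xi$ *attaches* the copy $(u,i)$ to edge number $i+\xi(u)$ at $u$. This is a bijection between copies and edges.

Suppose that $(u,i)$ is attached to $e=uv$, and that $e$ has number $j$ at $v$. Then the center $(u,i,\sigma)$ is at distance $1$ from the point $(v,\,j+\eta(\psi_e(\sigma)))$ of this color. All other distances between points and centers are $3$. Two distinct points, or two distinct centers, are at distance $2$. This defines a metric.

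*Completeness.* Given a satisfying labeling, take the $n$ centers $(u,i,\sigma_u)$, where $\sigma_u$ is the label of $u$. At each $v$, all projected labels coincide. So for every color, the pairs at distance $1$ form a perfect matching to these centers.

*Soundness.* Suppose that no labeling satisfies more than an $s$-fraction of the edges. One edge per right vertex can always be satisfied, so $1/m\le s$. Fix a fair assignment. It uses at most $n$ centers. These give each copy a list of labels, of average length at most $1$.

Choose $\xi$ and $v$ uniformly. For $\tau\in\Sigma_V$, let $k_\tau$ count the edges $e$ at $v$ whose attached copy lists a label in $\psi_e^{-1}(\tau)$. Then $\mathbb E\sum_\tau k_\tau\le m$. Over a uniform $\eta$, a fixed point $(v,j)$ has no used center at distance $1$ with probability $\prod_\tau(1-k_\tau/m)$.

We show that all $k_\tau/m$ are usually small. Let $T=s^{-1/4}$. At most a $1/T$-fraction of the copies have lists longer than $T$. Let $k'$ be the value of $\max_\tau k_\tau$ when these copies are ignored.

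Label each $u$ by a random entry from the list of a random copy of $u$, or arbitrarily if that list is empty. Label each right vertex by the projection from a random neighbor. Under a uniform $\xi$, the copies attached to two distinct edges at $v$ are independent and uniform. Hence the expected fraction of satisfied edges is at least $\mathbb E[k'(k'-1)]/(mT)^2$. This is at most $s$, so $\mathbb Ek'\le1+mT\sqrt s$. Consequently,
$$\mathbb E\max_\tau k_\tau/m\le 2s^{1/4}+s=:\delta^2.$$
Except with probability $\delta$, all $k_\tau/m$ are at most $\delta$. For $0\le z\le\delta<1$ we have $1-z\ge e^{-z/(1-\delta)}$. By Jensen's inequality, the fraction of points with no used center at distance $1$ is at least
$$\mathbb E\exp\Bigl(-\frac{\sum_\tau k_\tau}{m(1-\delta)}\Bigr)-\delta\ge e^{-1/(1-\delta)}-\delta.$$
This exceeds $1/e-\varepsilon$ for small $s$. $\square$

Together with Theorem 2, this determines the order of the possible improvement over $3$.

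**Corollary 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the infimum $\rho_p^*$ of the randomized polynomial time approximation ratios for fair assignment under the $p$-norm objective satisfies*
$$3-\frac3p\;\le\;\Bigl(1+\frac{3^p-1}{e}\Bigr)^{1/p}\le\;\rho_p^*\;\le\;1+2\Bigl(\frac23\Bigr)^{1/p}\le\;3-\frac2{3p}.$$

## 5 Conclusion and Future Work

We studied exactly fair assignments to given centers with an arbitrary number of colors. The factor $3$ that is unavoidable for the radius can be avoided for every finite $p$, and it drops to $7/3$ for the sum of distances. The reason is that independently sampled centers agree with a suitable random matching on a constant fraction of the points.

The optimal constant is not determined here. For equal distances, our coupling agrees on a third of the rows. No coupling can guarantee more than $1/2+o(1)$: if the support of $B$ is one long cycle with all entries $1/2$, only two permutations are available. Is one half always attainable?

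A second question concerns centers with capacities. Independent sampling may violate them, and our analysis relies on the independence. Can the factor $3$ still be beaten?
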